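# A SHORT CONVERGENCE ANALYSIS OF THE ZHOU–ZHANG BFGS METHOD FOR GENERAL NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Zhang proposed a BFGS method for $F(x)=0$ that uses finite differences of $f=\frac12\|F\|^2$. They showed that $\liminf\|\nabla f(x_k)\|=0$ if a suitable level set is bounded and the Jacobian is Lipschitz near it. They also showed that the rate is superlinear if the iterates tend to a nonsingular zero near which $\nabla^2 f$ is Lipschitz. We give short, self-contained proofs of both statements under the same assumptions, based on one inequality for a single BFGS update. The superlinear rate comes directly from a Lyapunov function. Its proof needs no count of good iterations, no lower bound on the stepsizes and no preliminary linear rate.

**Key words:** *nonlinear equations, BFGS, inexact gradient, Lyapunov function, superlinear convergence*

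**Mathematics Subject Classification:** *65K05, 90C30, 90C53*

## 1 Introduction

This paper concerns the system of nonlinear equations

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable and the Jacobian $J(x)=F'(x)$ is not available for computation.

For symmetric $J$, Li and Fukushima [5] gave a Gauss-Newton-based BFGS method with a derivative-free line search. Zhou and Zhang [10] removed the symmetry requirement by combining finite differences of $f=\frac12\|F\|^2$ with the cautious update of [6]. Their main result has two parts. The first [10, Theorem 2.3] gives $\liminf\|\nabla f(x_k)\|=0$ when a suitable level set is bounded and $J$ is Lipschitz near it. The second [10, Theorem 3.7] gives eventual unit steps and a superlinear rate when the iterates tend to a nonsingular zero near which $\nabla^2f$ is Lipschitz.

The proof in [10] follows the route of Byrd and Nocedal [1]. At least half of the search directions are shown to be good, and the stepsizes along them are bounded below. This yields a linear rate, hence $\sum\|x_k-x^*\|<\infty$, hence the Dennis-Moré condition [2], and finally unit steps. The recent analyses of globalized BFGS methods for strongly convex minimization in [3, 4, 8] also prove a linear rate before the superlinear one.

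Our purpose is to prove both parts without this chain. We add a multiple of $f$ to the trace-determinant potential of [1]. When the unit step contracts the residual, the decrease in $f$ pays for the error in the secant pair. When it does not, the potential drops by a fixed amount, while the error and the change in $f$ tend to zero. The sum therefore decreases in both cases, and the line search plays no role in the local analysis. The global part keeps the classical argument by contradiction (cf. [7, Section 6.4]), but needs neither the counting lemma nor the subsequences and case distinctions of [10].

Several ingredients are known. The potential and its change under one update are due to Byrd and Nocedal [1], and we write that change as in Rodomanov [8, Lemma 2.1]. The logarithmic bound in our Lemma 2.1 is a variant of one by Rodomanov and Nesterov [9, Lemma 3.3]. Lemma 3.2 is the sufficiency half of the Dennis-Moré argument, applied to a residual test as in [5, 10]. The closest Lyapunov function we know is that of Kumada, Marumo and Takeda [4, Section 6.3]. For a different BFGS method, they add a multiple of the square root of the optimality gap to a matrix potential, and its decrease relies on a previously proved contraction at every step. The point of our argument is that no such rate is needed.

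Section 2 states the method and proves global convergence, and Section 3 treats the superlinear rate. We write $F_k=F(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$. The norm is Euclidean, and $e_1,\dots,e_n$ are the coordinate vectors.

## 2 Algorithm and Global Convergence

We begin by recalling the method of [10]. For $\alpha>0$ and $F(x)\ne0$, the gradient $\nabla f(x)=J(x)^TF(x)$ is replaced by the vector $g(x,\alpha)$ with components

$$e_i^Tg(x,\alpha)=\frac{f(x+\alpha\|F(x)\|^2e_i)-f(x)}{\alpha\|F(x)\|^2}. \tag{2.1}$$

For a symmetric positive definite $B$ and vectors with $s^Ty>0$, put

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}. \tag{2.2}$$

**Algorithm 2.1** ([10])

**Step 0.** The data are $x_0\in R^n$, a symmetric positive definite $B_0$, positive numbers $\alpha_{-1},\sigma_1,\mu$, numbers $\sigma_2\in(0,\frac12)$ and $\rho_0,\rho\in(0,1)$, and positive numbers $\eta_k$ with $\sum_k\eta_k\le\eta<\infty$. Start with $k=0$.

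**Step 1.** Put $g_k=g(x_k,\alpha_{k-1})$ and $d_k=-B_k^{-1}g_k$.

**Step 2.** Take $\alpha_k=1$ if

$$\|F(x_k+d_k)\|\le\rho_0\|F_k\|. \tag{2.3}$$

If this test fails, take for $\alpha_k$ the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)\le f_k-\sigma_1\|\alpha d_k\|^2-\sigma_2\|\alpha F_k\|^2+\eta_kf_k. \tag{2.4}$$

**Step 3.** Put $x_{k+1}=x_k+\alpha_kd_k$ and $y_k=g(x_{k+1},\alpha_{k-1})-g_k$.

**Step 4.** Put $B_{k+1}=\mathrm{BFGS}(B_k,s_k,y_k)$ if $s_k\neq0$ and

$$s_k^Ty_k\ge\mu\|F_k\|\|s_k\|^2. \tag{2.5}$$

In all other cases keep $B_{k+1}=B_k$.

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.1**

(i) If some $F_k$ vanishes, then (1.1) is solved and the method stops. We therefore consider infinite runs with $F_k\ne0$. The search (2.4) terminates because $\eta_kf_k>0$. Both branches of Step 2 give $f_{k+1}\le(1+\eta_k)f_k$, so $f_k\le e^\eta f_0$.

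(ii) For $k\ge1$, $1\le i\le n$ and $t\in[0,1]$, consider the points

$$u=x_k+t\alpha_{k-1}\|F_k\|^2e_i,\qquad v=x_{k+1}+t\alpha_{k-1}\|F_{k+1}\|^2e_i. \tag{2.6}$$

By (2.1),

$$e_i^Tg_k=\int_0^1e_i^T\nabla f(u)\,dt,\qquad e_i^Ty_k=\int_0^1e_i^T\big(\nabla f(v)-\nabla f(u)\big)\,dt. \tag{2.7}$$

Since $\alpha_{k-1}\le1$, we also have

$$\|v-u-s_k\|\le\big(\|F_k\|+\|F_{k+1}\|\big)\|F_{k+1}-F_k\|. \tag{2.8}$$

All later estimates for these points are uniform in $i$ and $t$.

(iii) Formula (2.2) is invariant under scaling. For nonsingular $A$, replacing $(B,s,y)$ by $(A^{-T}BA^{-1},As,A^{-T}y)$ replaces the updated matrix $B_+$ by $A^{-T}B_+A^{-1}$.

The hypotheses for global convergence are those of [10].

**Assumption 2.1**

(i) The set $\Omega=\{x: f(x)\le e^\eta f_0\}$ is bounded.

(ii) $J$ is Lipschitz on a neighbourhood $\Omega_1$ of $\Omega$.

The iterates lie in the compact set $\Omega$. For some $\gamma>0$, the points within distance $\gamma$ of $\Omega$ form a compact subset of $\Omega_1$, on which $F$ and $J$ are bounded. Hence $F$ and $\nabla f=J^TF$ are Lipschitz on each ball $U_k=\{x:\|x-x_k\|\le\gamma\}$, with a constant $L$ independent of $k$.

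For symmetric positive definite $B$ and $s^Tw>0$, define

$$\psi(B)=\operatorname{tr}B-\ln\det B-n,\qquad \chi(s,w)=\frac{\|w-s\|^2}{s^Tw},\qquad \delta(B,s)=\ln\Big(1+\tfrac14\chi(s,Bs)\Big).$$

All three are nonnegative; for $\psi$, sum $\lambda-1-\ln\lambda\ge0$ over the eigenvalues of $B$. The value of $\chi$ is unchanged when both arguments are multiplied by the same nonzero number. The next lemma is purely algebraic and serves for both theorems.

**Lemma 2.1.** *Let $B$ be symmetric positive definite and $s\ne0$. If $s^Ty>0$, then $B_+=\mathrm{BFGS}(B,s,y)$ is positive definite and*

$$\psi(B_+)\le\psi(B)-\delta(B,s)+\chi(s,y). \tag{2.9}$$

*In particular, $\delta(B,s)\le\psi(B)$.*

*Proof.* By the Cauchy-Schwarz inequality, $B-Bss^TB/s^TBs$ is positive semidefinite with kernel spanned by $s$. As $s^Ty>0$, the matrix $B_+$ is positive definite.

We use the standard identity $\det B_+=(s^Ty/s^TBs)\det B$. To check it, scale so that $B=I$ and $s$ is a multiple of $e_1$. The $(1,1)$ entry of $B_+$ is then $s^Ty/\|s\|^2$, and its Schur complement is the identity matrix.

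For $s^Tw>0$, put

$$p=\frac{\|w\|^2}{s^Tw},\qquad z=\frac{\|s\|^2}{s^Tw},\qquad \phi(w)=p-1+\ln z.$$

The determinant identity and the trace of (2.2) give

$$\psi(B_+)=\psi(B)-\phi(Bs)+\phi(y).$$

Now $\chi(s,w)=p+z-2$, so $\ln z\le z-1$ gives $\phi(w)\le\chi(s,w)$. From $e^{(p-1)/2}\ge(p+1)/2$ and $pz\ge1$ we also get

$$e^{\phi(w)}=ze^{p-1}\ge\frac{z(p+1)^2}{4}\ge\frac{p+2+z}{4}=1+\tfrac14\chi(s,w).$$

The first bound at $w=y$ and the second at $w=Bs$ prove (2.9). For the last claim, take $y=s$ and use $\psi(B_+)\ge0$. □

We can now prove Theorem 2.3 of [10].

**Theorem 2.2.** *Under Assumption 2.1, the iterates of Algorithm 2.1 satisfy*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*Proof.* Suppose that $\|\nabla f(x_k)\|\ge2\tau>0$ for all large $k$. Since $J$ is bounded on $\Omega$, the norms $\|F_k\|$ stay away from zero. An iteration passing (2.3) multiplies $f$ by at most $\rho_0^2$, and any other by at most $1+\eta_k$. Thus (2.3) fails from some index $k_0$ on. Summing (2.4) gives

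$$\sum_{k\ge k_0}\big(\sigma_1\|s_k\|^2+\sigma_2\alpha_k^2\|F_k\|^2\big)\le f_{k_0}+\eta e^\eta f_0,$$

so $s_k\to0$ and $\alpha_k\to0$.

From here on $k$ is large. The points (2.6), $x_{k+1}$ and $x_k+s_k/\rho$ then lie in $U_k$, and (2.7)–(2.8) yield

$$g_k-\nabla f(x_k)\to0,\qquad y_k=O(\|s_k\|).$$

In particular, $\|g_k\|\ge\tau$ and $s_k\ne0$. Moreover, there is a constant $C_1$ such that $\chi(s_k,y_k)\le C_1$ whenever (2.5) holds.

As $\alpha_k<1$, the trial value $\alpha=\alpha_k/\rho$ violates (2.4). Therefore

$$-\sigma_1\alpha^2\|d_k\|^2-\sigma_2\alpha^2\|F_k\|^2<f(x_k+\alpha d_k)-f_k\le\alpha\nabla f(x_k)^Td_k+L\alpha^2\|d_k\|^2.$$

Dividing by $\alpha$ and recalling that $-g_k^Td_k=d_k^TB_kd_k$, we find

$$0<-g_k^Td_k\le\|g_k-\nabla f(x_k)\|\|d_k\|+\frac{\alpha_k}{\rho}\big((\sigma_1+L)\|d_k\|^2+\sigma_2\|F_k\|^2\big)=o(1+\|d_k\|^2).$$

Since $\|g_k\|\ge\tau$, it follows that

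$$\chi(s_k,B_ks_k)=\chi(d_k,-g_k)=\frac{\|g_k\|^2+\|d_k\|^2}{-g_k^Td_k}-2\to\infty,$$

and so $\delta(B_k,s_k)\to\infty$.

Once $\delta(B_k,s_k)\ge C_1$, we have $\psi(B_{k+1})\le\psi(B_k)$, by (2.9) if the matrix is updated and trivially if it is not. Hence $\psi(B_k)$ is bounded. This contradicts $\delta(B_k,s_k)\le\psi(B_k)$. □

**Remark 2.2** The proof never uses that $J$ is square. Under Assumption 2.1 it therefore also covers least squares problems with $F:R^n\to R^m$, as asserted in [10, Remark 2.2].

## 3 Superlinear Convergence

The local hypotheses are again those of [10]. Assumption 2.1 is not required here.

**Assumption 3.1**

(I) $x_k\to x^*$, where $x^*$ is a zero of $F$ at which $A=J(x^*)$ is nonsingular.

(II) $\nabla^2f$ exists and is Lipschitz near $x^*$.

Continuity of $J$ gives

$$F(x')-F(x)=A(x'-x)+o(\|x'-x\|)\quad\text{as }x,x'\to x^*. \tag{3.1}$$

Thus $\|F_k\|$ and $\|x_k-x^*\|$ are eventually within constant factors of each other. Also $\nabla f(x)=J(x)^TF(x)=A^TA(x-x^*)+o(\|x-x^*\|)$, so $\nabla^2f(x^*)=A^TA$. Integrating $\nabla^2 f$ along a segment and using (II), we obtain, for $x,x'$ near $x^*$,

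$$\nabla f(x')-\nabla f(x)=A^TA(x'-x)+O\big((\|x-x^*\|+\|x'-x^*\|)\|x'-x\|\big). \tag{3.2}$$

We work with the scaled quantities

$$\hat B_k=A^{-T}B_kA^{-1},\qquad \hat s_k=As_k,\qquad \hat y_k=A^{-T}y_k,\qquad \hat g_k=A^{-T}g_k,$$

and put $\delta_k=\delta(\hat B_k,\hat s_k)$ when $s_k\neq0$. The first lemma accounts for the finite differences.

**Lemma 3.1.** *Under Assumption 3.1, $\hat g_k=F_k+o(\|F_k\|)$. Moreover, there is $C>0$ such that, for all large $k$, we have $s_k\ne0$ and*

$$\psi(\hat B_{k+1})\le\psi(\hat B_k)-\delta_k+C(f_k+f_{k+1}). \tag{3.3}$$

*Proof.* Let $\varepsilon_k=\|F_k\|+\|F_{k+1}\|$, which tends to zero. By (2.8) and (3.1), the points (2.6) satisfy

$$u-x_k=O(\|F_k\|^2),\qquad \|u-x^*\|+\|v-x^*\|=O(\varepsilon_k),\qquad v-u=s_k+O(\varepsilon_k\|s_k\|).$$

Inserting (3.2) into (2.7) gives $g_k=J(x_k)^TF_k+O(\|F_k\|^2)$ and $y_k=A^TAs_k+O(\varepsilon_k\|s_k\|)$. Hence

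$$\hat g_k=F_k+o(\|F_k\|),\qquad \hat y_k=\hat s_k+O(\varepsilon_k\|\hat s_k\|).$$

For large $k$, the first relation shows that $g_k\ne0$, so $s_k\ne0$. The second shows that

$$s_k^Ty_k=\hat s_k^T\hat y_k\ge\tfrac12\|As_k\|^2\ge\mu\|F_k\|\|s_k\|^2,$$

so the update is performed. It also gives $\chi(\hat s_k,\hat y_k)=O(\varepsilon_k^2)=O(f_k+f_{k+1})$. By Remark 2.1(iii), $\hat B_{k+1}=\mathrm{BFGS}(\hat B_k,\hat s_k,\hat y_k)$, and (3.3) follows from (2.9). □

The second lemma says that a small $\delta_k$ makes $d_k$ nearly a Newton step.

**Lemma 3.2.** *Under Assumption 3.1, $F(x_k+d_k)=o(\|F_k\|)$ along every subsequence on which $\delta_k\to0$.*

*Proof.* Put $r_k=Ad_k+\hat g_k$ and $\theta_k=\|r_k\|/\|\hat g_k\|$. Since $\hat B_kAd_k=-\hat g_k$,

$$\chi(\hat s_k,\hat B_k\hat s_k)=\chi(Ad_k,-\hat g_k)=\frac{\|r_k\|^2}{\hat g_k^T(\hat g_k-r_k)}\ge\frac{\theta_k^2}{1+\theta_k}.$$

Thus $\theta_k\to0$ along the subsequence, and Lemma 3.1 gives $Ad_k=-F_k+o(\|F_k\|)$ there. In particular $d_k=O(\|F_k\|)$. By (3.1),

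$$F(x_k+d_k)=F_k+Ad_k+o(\|d_k\|)=o(\|F_k\|).\qquad\square$$

Combining the two lemmas proves Theorem 3.7 of [10].

**Theorem 3.3.** *Under Assumption 3.1, Algorithm 2.1 takes $\alpha_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

*Proof.* There is $c>0$ such that $\delta_k\ge c$ at every large $k$ where (2.3) fails. Otherwise $\delta_k$ would tend to zero along a subsequence of failures, contrary to Lemma 3.2.

Let $K=C(1+\rho_0^2)/(1-\rho_0^2)$, so that $K-C=\rho_0^2(K+C)$, and define

$$V_k=\psi(\hat B_k)+Kf_k\ge0.$$

Inequality (3.3) becomes

$$V_{k+1}\le V_k-\delta_k+(K+C)(f_{k+1}-\rho_0^2f_k).$$

Where (2.3) holds, the last term is nonpositive. Where (2.3) fails, it is eventually at most $c/2\le\delta_k/2$, because $f_k\to0$. Therefore

$$V_{k+1}\le V_k-\tfrac12\delta_k\quad\text{for all large }k,$$

which forces $\delta_k\to0$.

Lemma 3.2 now applies to the whole sequence. So (2.3) holds and $\alpha_k=1$ for all large $k$, and $\|F_{k+1}\|=o(\|F_k\|)$. Since $\|F_k\|$ and $\|x_k-x^*\|$ are within constant factors, the theorem follows. □

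**Remark 3.1**

(i) Condition (2.4) was not used in this section. Under Assumption 3.1, which includes convergence of the iterates, Theorem 3.3 holds for any choice of $\alpha_k\in(0,1]$ at the iterations where (2.3) fails.

(ii) Hypothesis (II) entered only through (3.2). That estimate also holds if $J$ is Lipschitz near $x^*$. Indeed,

$$\nabla f(x')-\nabla f(x)=J(x')^T\big(F(x')-F(x)\big)+\big(J(x')-J(x)\big)^TF(x).$$

With $\varepsilon=\|x-x^*\|+\|x'-x^*\|$, we have $J(x')=A+O(\varepsilon)$, $F(x)=O(\varepsilon)$ and $F(x')-F(x)=A(x'-x)+O(\varepsilon\|x'-x\|)$, which gives (3.2). Hence (II) can be dropped when Assumption 2.1 holds.

(iii) The main intermediate results of [10] now come afterwards. The linear rate follows from the superlinear one. Boundedness of $V_k$ bounds $B_k$ and $B_k^{-1}$. Since $r_k=A^{-T}(\nabla^2f(x^*)-B_k)d_k$, the limit $\theta_k\to0$ gives the Dennis-Moré condition.

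## 4 Conclusions

Both convergence theorems of Zhou and Zhang follow, under their original assumptions, from the one-step inequality (2.9). If the gradients stayed away from zero, the line search would force $\delta(B_k,s_k)\to\infty$, which that inequality forbids. Under Assumption 3.1, the function $\psi(\hat B_k)+Kf_k$ eventually decreases by at least $\delta_k/2$ at each step, and this gives unit steps and the superlinear rate together. The algorithm is unchanged, and numerical results for it can be found in [10].

## References

[1] R. H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

[2] J. E. Dennis and J. J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974) 549–560.

[3] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, *Adv. Neural Inf. Process. Syst.* 37 (2024) 16810–16851.

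[4] J. Kumada, N. Marumo and A. Takeda, Optimal curvature pairs for BFGS: global superlinear and doubly exponential convergence, preprint, arXiv:2612.45875.

[5] D. Li and M. Fukushima, A globally and superlinearly convergent Gauss-Newton-based BFGS method for symmetric nonlinear equations, *SIAM J. Numer. Anal.* 37 (1999) 152–172.

[6] D. Li and M. Fukushima, On the global convergence of the BFGS method for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 11 (2001) 1054–1064.

[7] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[8] A. Rodomanov, Global complexity analysis of BFGS, preprint, arXiv:2404.15051.

[9] A. Rodomanov and Y. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.* 188 (2021) 744–769.

[10] W. Zhou and L. Zhang, A BFGS method using inexact gradient for general nonlinear equations, *Pacific J. Optim.* 21 (2025) 89–106.
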